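# Shortened and Punctured Polar Codes Polarize Irreducible Finite-State Processes at Almost All Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arıkan's transform polarizes processes driven by a finite, irreducible, aperiodic Markov chain, but it can fail when the chain is periodic. We ask whether the power-of-two length is to blame. We consider the shortening scheme of Wang and Liu and the puncturing scheme of Niu, Chen, and Lin. For either scheme, a sequence of lengths tending to infinity polarizes every stationary binary-input process with a finite irreducible state chain if and only if the number of runs in the binary expansion of the length tends to infinity. Polarization is then strong, with any exponent below $1/2$, and the fraction of exceptional indices is exponentially small in the number of runs. For a fixed process and exponent, this fraction is polynomially small in the length for a set of lengths of density one, and for all lengths if the chain is aperiodic.

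## I. Introduction

Polar codes [1] were introduced for memoryless channels and for lengths that are powers of two. The two restrictions have been relaxed separately. For memoryless channels, Shuval and Tal [2] proved that the shortening scheme of [3] and the puncturing scheme of [4] polarize strongly at all lengths. Following [2], we call these the shortening transform and the puncturing transform. For power-of-two lengths, strong polarization holds for processes with a finite, irreducible, *aperiodic* state chain [5], [6].

At those lengths, aperiodicity cannot be dropped [5, Theorem 4]. For a simple example, repeat each bit of a uniform i.i.d. sequence twice, with a uniformly random offset. For one offset, the first half of the transformed vector is zero and the second half is uniform. For the other, the first half is uniform and the second half adds one bit of entropy. Hence $\sum_i |H(U_i|U^{i-1})-1/2|\le 3/2$, and almost no index polarizes.

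Since transforms of all lengths are available, one may ask *which lengths* suffer from this problem. The answer depends on $r(M)$, the number of maximal runs of equal digits in the binary expansion of the length $M$. For example, $r(2^n)=2$, whereas $r(\lfloor 2^n/3\rfloor)=n-1$.

We call a stationary process of bits $X_t$ and observations $Y_t$ an *FIM process* if it is governed by a finite-state irreducible Markov chain, which may be hidden and periodic (see Section II-A). Its conditional entropy rate is $\mathcal H_{X|Y}$. The next theorem is the qualitative form of our result. It follows from Theorems 4 and 9.

**Theorem 1.** *Fix either the shortening or the puncturing transform, and a sequence of lengths $M$ tending to infinity. Let $\mathbf X,\mathbf Y$ be $M$ consecutive symbols of a process, and let $\mathbf U$ be the transform of $\mathbf X$. With limits taken along the sequence, the following are equivalent.*

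*(a) $r(M)\to\infty$.*

*(b) For every FIM process and every $0<\beta<1/2$,*

$$\frac1M\left|\left\{i: Z(U_i|U^{i-1},\mathbf Y)<2^{-M^\beta}\right\}\right|\to 1-\mathcal H_{X|Y},\tag{1}$$

$$\frac1M\left|\left\{i: K(U_i|U^{i-1},\mathbf Y)<2^{-M^\beta}\right\}\right|\to \mathcal H_{X|Y}.\tag{2}$$

*(c) For every FIM process and every $\epsilon>0$, the fraction of indices with $\epsilon<H(U_i|U^{i-1},\mathbf Y)<1-\epsilon$ tends to zero.*

Here $Z$ is the Bhattacharyya parameter and $K$ is the total variation distance. Condition (a) holds along a set of lengths of density one. Thus, the counterexample of [5] owes its existence to an atypical choice of length.

Statement (b) is what the Honda–Yamamoto scheme [7], [8] requires. Use (1) for the channel, and (2) for the input with no observation. The two index sets intersect in a fraction at least $\mathcal H_X-\mathcal H_{X|Y}-o(1)$ of the indices, where $\mathcal H_X$ is the input entropy rate. With the remaining bits set by shared randomness, successive cancellation has error probability at most $2M2^{-M^\beta}$. The code does not depend on the phase of the chain, and the decoder is not told the phase.

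Theorem 4 also bounds the speed of convergence. In the aperiodic case, it extends the main theorem of [2] to processes with memory, and the fast polarization of [6] to all lengths, with a polynomially small gap. A polynomial gap for aperiodic hidden Markov sources was obtained in [9] using a modified transform. Polarization of balanced-tree transforms of arbitrary length is proved in [10] for memoryless symmetric channels.

The method of [2] compares nearby lengths by replacing channel uses with perfect or useless ones. It is unavailable here, since by Theorem 1 lengths whose ratio tends to one may behave differently. Instead, we follow all phases at once and show that the digits of $M$ force them to agree. We also borrow tools from [5], [6], [9], and [11]–[13], and credit each where it is used.

## II. The Processes and the Transforms

Indices start at zero, logarithms are base 2, and $U^{i-1}=(U_0,\ldots,U_{i-1})$. The letters $C,c$ denote positive constants that depend only on the process and on $\beta$. They may change between occurrences.

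### A. FIM Processes

An FIM process is a stationary process $(S_t,X_t,Y_t)$ with $X_t\in\{0,1\}$ and with $S_t\in\mathcal S$ and $Y_t\in\mathcal Y$ ranging over finite sets. Given $S_t$, the triple $(X_t,Y_t,S_{t+1})$ is independent of all earlier variables. The chain $S_t$ is irreducible. Denote its stationary distribution by $\pi$ and its period by $d$, and let $\psi=\max_s 1/\pi(s)$.

The *phase* $\Phi\in\mathbb Z_d$ is the cyclic class of $S_0$, with classes labelled so that $S_t$ lies in class $\Phi+t$. It is uniformly distributed. We write $P$ for the law of the process and $P_\phi$ for its law given $\Phi=\phi$. Under $P_\phi$, the process viewed from time $a$ has law $P_{\phi+a}$.

We need three standard facts. First, let $w'$ and $w''$ be values of $(X,Y)$ on two adjacent time intervals, the first being $[0,a)$. Conditioning on $S_a$ gives

$$P_\phi(w',w'')\le\psi P_\phi(w')P_{\phi+a}(w''),\qquad P(w',w'')\le\psi P(w')P(w'').\tag{3}$$

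Second, if the class of $s'$ is that of $s$ plus $g$, the convergence theorem for finite chains gives

$$\left|\frac{P(S_g=s'|S_0=s)}{d\,\pi(s')}-1\right|\le C2^{-cg}.\tag{4}$$

Third, for blocks of length $M$, $H(\mathbf X|\mathbf Y)$ is subadditive in $M$ and $H(\mathbf X|\mathbf Y,S_0,S_M)$ is superadditive. They differ by at most $2\log|\mathcal S|$. Therefore

$$\left|H(\mathbf X|\mathbf Y)-M\mathcal H_{X|Y}\right|\le2\log|\mathcal S|.\tag{5}$$

### B. The Shortening and Puncturing Transforms

Let $0\le m\le2^k$. A *level-$k$ block of length $m$* consists of $m$ consecutive bits $X_t$, placed in order in a vector of size $2^k$. The other entries are dummy bits, which take up no time and have no observations.

- For shortening, the dummy bits are zeros, located at the bit reversals of $m,\ldots,2^k-1$.
- For puncturing, they are uniform bits, independent of everything else, located at the bit reversals of $0,\ldots,2^k-m-1$.

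Let $\bar{\mathbf U}$ be Arıkan's transform of this vector. If $\mathbf U'$ and $\mathbf U''$ are the transforms of its two halves, then

$$\bar U_{2i}=U'_i\oplus U''_i,\qquad \bar U_{2i+1}=U''_i.\tag{6}$$

We write $Q_i=(\bar U^{i-1},\mathbf Y)$, where $\mathbf Y$ holds the observations of the block.

The shortening transform $\mathbf U$ consists of the first $m$ entries of $\bar{\mathbf U}$. The other entries are zero. The puncturing transform consists of the last $m$ entries. The other entries are then uniform and independent of the process. In both cases, discarding the other entries leaves the parameters $Z,K,H$ of the retained ones unchanged [2, Sections II and III]. Increasing $k$ by one only pairs each entry with a new dummy bit, and does not change $\mathbf U$.

The first half of the vector consists of the positions whose bit reversal is even. Hence the two halves are level-$(k-1)$ blocks of lengths $a$ and $m-a$, where

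$$a=\lceil m/2\rceil\ \text{ for shortening},\qquad a=\lfloor m/2\rfloor\ \text{ for puncturing}.\tag{7}$$

### C. Digits, Signs, and Types

Write $M=(\delta_1\cdots\delta_n)_2$ with $\delta_1=1$, and let $N=2^n$, so that $M<N\le2M$. Set

$$m_k=(\delta_1\cdots\delta_k)_2,\qquad h_k=m_{k-1}+\delta_k,$$

with $m_0=h_0=\delta_0=0$. By (7), only the lengths $m_k$ and $m_k+1$ are needed at level $k$. For $k\ge1$, these are $2h_k$ and $2m_{k-1}+1$, in some order. Also,

$$h_{k+1}=2h_k+\delta_{k+1}-\delta_k.\tag{8}$$

Define $r_1(M)=n$, and for $d>1$,

$$r_d(M)=\min_{p\mid d,\ p\text{ prime}}\left|\{1\le k\le n: p\nmid h_k\}\right|.$$

By (8), $h_k$ is odd exactly when a run begins at digit $k$, and in that case $h_{k-1}$ and $h_k$ are coprime. Thus

$$r_2(M)=r(M),\qquad r(M)/2\le r_d(M)\le n.\tag{9}$$

*Step $k$* leads from level $k-1$ to level $k$. It has a *sign* $b_k$, where $0$ stands for '$-$' and $1$ for '$+$'. At level $k$ we consider the index $i=(b_1\cdots b_k)_2$. The symbols $\Pr$ and $\mathbb E$ refer to independent uniform signs, that is, to a uniform index.

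A *type* at level $k$ is a pair $\tau=(m,\phi)$ with $m\in\{m_k,m_k+1\}$ and $\phi\in\mathbb Z_d$. It represents a level-$k$ block of length $m$ under $P_\phi$. Its *parents* are the types of its two halves,

$$\tau'=(a,\phi),\qquad\tau''=(m-a,\phi+a).$$

There are $2d$ types at each level.

### D. The '$-$' and '$+$' Operations

For a joint distribution $A(u;q)$ with $u$ binary, let $H(A)$ be the conditional entropy of $u$ given $q$, and let

$$Z(A)=2\sum_q\sqrt{A(0;q)A(1;q)},\qquad K(A)=\sum_q|A(0;q)-A(1;q)|.$$

By [6, Lemma 1],

$$Z^2\le H\le Z,\qquad 1-H\le K\le\sqrt{1-H^2}.\tag{10}$$

Further conditioning cannot decrease $K$ [6, Lemma 2].

Let $(U;Q)\sim A$ and $(V;R)\sim B$ be independent. Then $A\boxtimes B$ is the law of $(U\oplus V;Q,R)$, and $A\circledast B$ is the law of $(V;U\oplus V,Q,R)$. The proofs of [1, Proposition 5] and [6, Proposition 4] apply to distinct distributions and give

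$$\begin{aligned}Z(A\boxtimes B)&\le Z(A)+Z(B),&Z(A\circledast B)&=Z(A)Z(B),\\K(A\boxtimes B)&=K(A)K(B),&K(A\circledast B)&\le K(A)+K(B).\end{aligned}\tag{11}$$

Throughout, $f(x)=x(1-x)$.

## III. The 'Mixed' and 'Clean' Steps

We first study an idealization in which each type is coloured *good* or *bad*. After a '$+$' step, a type is good if at least one parent is good. After a '$-$' step, it is good if both parents are good. A step is *mixed* if some type has parents of different colours. Whether a step is mixed does not depend on its sign. If it is unmixed, the resulting colouring does not depend on the sign either.

Let $F_m\subseteq\mathbb Z_d$ be the set of phases for which $(m,\phi)$ is good. Put $m=m_{k-1}$ and $h=h_k$. For shortening, step $k$ produces the sets

$$F'_{2h}=F_h\circ(F_h-h),\qquad F'_{2m+1}=F_{m+1}\circ(F_m-m-1),\tag{12}$$

where $\circ$ is union for '$+$' and intersection for '$-$', and $F-h$ denotes a translate. For puncturing, the reflected sets $\{\phi:-\phi-m\in F_m\}$ obey (12), as substitution shows. It therefore suffices to study (12).

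We call the two parts of (12) the *even rule* and the *odd rule*. Of the sets $F_m$ and $F_{m+1}$, we call $F_h$ *major* and the other *minor*. The odd rule has one operand from each. A step is *clean* if $F_h=F_h-h$ and the result of the odd rule equals its major operand. Unmixed steps are clean.

**Lemma 2.** *Suppose that step $k$ is clean, with major set $F$. Then the new sets are*

$$(F_{m_k},F_{m_k+1})=\begin{cases}(F,F-1),&\delta_k=0,\\(F,F),&\delta_k=1.\end{cases}$$

*At step $k+1$, the operands of the odd rule are equal. If $\delta_{k+1}=\delta_k$, then step $k+1$ is unmixed.*

*Proof:* Let $h=h_k$. The display follows from (12) and $F=F-h$. If $\delta_k=0$, then $m_k=2h$, and the next odd rule has operands $F-1$ and $F-2h-1$. If $\delta_k=1$, then $m_k+1=2h$, and the operands are $F$ and $F-2h$. In both cases they are equal. If the digit repeats, then $h_{k+1}=2h$, so the operands of the even rule are equal too. ∎

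The next lemma is the heart of the argument. Mixed steps are few whatever the digits, yet the phases can keep disagreeing only if many steps are mixed.

**Lemma 3.** *Fix any colouring at level $k_0$, and let $T$ be the number of mixed steps among $k_0+1,\ldots,n$.*

*(a) With $J=2d^2+3d$, we have $\Pr(T>lJ)\le(1-2^{-J})^l$ for every integer $l\ge0$.*

*(b) If $T<r_d(M)-k_0$, then all types $(M,\phi)$ at level $n$ have the same colour.*

*Proof:* We begin with (b). After an unmixed step $k$, both sets are invariant under translation by $h_k$. By (12), all later sets inherit this invariance. If $F_M$ is neither empty nor $\mathbb Z_d$, its stabilizer lies in $p\mathbb Z_d$ for some prime $p\mid d$. Every step $k>k_0$ with $p\nmid h_k$ is then mixed, so $T\ge r_d(M)-k_0$.

For (a), we exhibit a way of choosing the signs of the mixed steps under which at most $J$ steps are mixed. Choose intersection if $F_h=F_h-h$ and the major operand of the odd rule is contained in its minor operand. Otherwise choose union. Let $g$ denote the smaller of the two set sizes. There are three kinds of steps.

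- An unmixed step changes neither size.
- A chosen intersection is clean and leaves $g$ unchanged.
- A chosen union does not decrease $g$, and strictly increases the sum of the two sizes. Indeed, the new even set contains the major set, the new odd set contains a translate of the minor set, and at least one containment is strict.

We claim that $g$ increases between any two chosen intersections. Consider a clean step $k$ with major set $F$, so that $|F|=g$, and let $h=h_k$. If $F$ is empty or $\mathbb Z_d$, no later step is mixed. Otherwise $F$, being invariant under $h$, is not invariant under any integer coprime to $h$.

By Lemma 2, the steps remain unmixed, and hence clean, while the digit repeats. We may therefore assume that $\delta_{k+1}\ne\delta_k$, so that $h_{k+1}=2h\pm1$. The operands of the even rule then differ, and union is chosen at step $k+1$. The new even set has size greater than $g$. By Lemma 2, the new odd set is a translate of $F$, and it belongs to the length $2m_k+1=4h\pm1$.

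Now consider step $k+2$. If the larger set is major, its operand cannot be contained in the minor operand, so union is chosen. If the translate of $F$ is major, then $h_{k+2}=4h\pm1$, the operands of the even rule differ, and again union is chosen. In both cases, both new sets have size greater than $g$. This proves the claim.

A mixed step has $g<d$, so at most $d$ intersections are chosen. Each of the at most $d+1$ stretches that they delimit contains at most $2d$ chosen unions. The total is at most $J$.

Finally, given any history, random signs follow this strategy at the next $J$ mixed steps (or at all remaining ones, if fewer) with probability at least $2^{-J}$. Applying this just before mixed step number $lJ+1$ gives

$$\Pr(T>(l+1)J)\le(1-2^{-J})\Pr(T>lJ).\qquad\blacksquare$$

## IV. Main Theorem

The following is the quantitative form of the implication (a)⇒(b) in Theorem 1.

**Theorem 4.** *Fix an FIM process of period $d$ and $0<\beta<1/2$. There exist $C,c>0$ such that, for either transform and every $M\ge1$, the fractions in (1) and (2) differ from $1-\mathcal H_{X|Y}$ and $\mathcal H_{X|Y}$, respectively, by at most*

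$$C\,2^{-c\,r_d(M)}.$$

*Remark 1.* The bound is polynomially small in $M$ in each of the following cases.

- The chain is aperiodic and $M$ is arbitrary, since $r_1(M)=n$.
- The period is odd and $M$ is a power of two, since every $h_k$ is then a power of two.
- The period is arbitrary and $r(M)\ge n/3$, by (9). These lengths have density one, because $r(M)-1$ is binomial with parameters $(n-1,1/2)$ for a uniform $n$-digit $M$. Moreover, every length is within $O(\sqrt M)$ of such a length: make the lower half of its digits alternate.

The proof has two stages. The first shows that each phase polarizes on its own. The second removes the knowledge of the phase and uses Lemma 3 to show that all phases polarize to the same set.

### A. Polarization with a Known Phase

We start with a model in which the two parents of a type are independent.

**Lemma 5.** *Assign arbitrary joint distributions $A_\tau$ to the types at some level. At later levels, let $A_\tau$ be $A_{\tau'}\boxtimes A_{\tau''}$ or $A_{\tau'}\circledast A_{\tau''}$, according to the sign. After $j$ steps,*

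$$\mathbb E\max_\tau f(H(A_\tau))\le C2^{-cj},$$

*where $C$ and $c$ depend only on $d$.*

*Proof:* The proof is given in the Appendix. ∎

We transfer this to the true process by giving up the tail of each sub-block. A similar device appears in the construction of [9]. Here it is used only in the analysis. Entropies under $P_\phi$ are denoted $H_\phi$.

**Lemma 6.** *For every $k\le n$ and every type $(m,\phi)$ at level $k$,*

$$\mathbb E f\big(H_\phi(\bar U_i|Q_i)\big)\le C2^{-ck}.$$

*Proof:* We may assume that $k$ is large. Let $k'=\lceil k/2\rceil$ and $g=\lfloor2^{k/4}\rfloor$. The block consists of $2^{k-k'}$ sub-blocks of level $k'$, each of length at least $2^{k'-1}>g$. Call the last $g$ time instants of a sub-block its *guard*, and the rest its *core*. Dummy bits are attached to the core.

Let $\Gamma$ consist of the bits $X_t$ of all guards and the states at both ends of every core. By the chain rule,

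$$\sum_i\left[H_\phi(\bar U_i|Q_i)-H_\phi(\bar U_i|Q_i,\Gamma)\right]\le H_\phi(\Gamma)\le2^{k-k'}(g+2\log|\mathcal S|)\le C2^{3k/4}.\tag{13}$$

Every summand is nonnegative.

Let $\mathbf V$ be the transform of the block with all guard bits replaced by zero. Let $\Omega$ consist of the observations and the end states of the cores. Then

$$H_\phi(\bar U_i|Q_i,\Gamma)\overset{\text{(a)}}=H_\phi(V_i|V^{i-1},\mathbf Y,\Gamma)\overset{\text{(b)}}=H_\phi(V_i|V^{i-1},\Omega).\tag{14}$$

Here (a) holds because, by linearity, $\bar{\mathbf U}\oplus\mathbf V$ is a function of $\Gamma$. Equality (b) holds because the guards are independent of the cores given the end states.

The joint law of the cores, with their end states, is the product of their marginals times a density. This density is a product of fewer than $2^k$ ratios of the form in (4), one for each guard between two cores. It is therefore within $C2^{-k}$ of one. It is also a function of $\Omega$, so it does not affect the conditional law of $V_i$ given $(V^{i-1},\Omega)$. Hence making the cores independent changes (14) by at most $C2^{-k}$.

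Now let the cores be independent, and fix $i'=(b_1\cdots b_{k'})_2$. For each sub-block, with its guard zeroed, consider entry $i'$ of its transform. Take as its observation the preceding entries, together with the core's observations and end states. This joint distribution depends only on $i'$ and on the type of the sub-block. By (6), the last entropy in (14) is the one obtained from these distributions after $k-k'$ steps of the model in Lemma 5.

Since $f$ is 1-Lipschitz, the claim follows from Lemma 5 and (13). ∎

### B. Removing the Knowledge of the Phase

For a type $\tau=(m,\phi)$ and the current index $i$, let $P_\phi(u;q)$ and $P(u;q)$ be the laws of $(\bar U_i;Q_i)$ under $P_\phi$ and $P$. Define

$$\tilde Z_\tau=\sum_{u,q}\sqrt{P_\phi(u;q)\,P(u\oplus1;q)},\qquad\hat K_\tau=K(\bar U_i|Q_i,S_0,S_m)\ \text{ under }P_\phi.$$

Both lie in $[0,1]$. The first measures the reliability of a decoder that does not know the phase, when the true phase is $\phi$. The second is the boundary-state-informed distance of [6]. Since $P=\frac1d\sum_\phi P_\phi$, and since $S_0$ determines $\Phi$,

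$$Z(\bar U_i|Q_i)\le\sqrt d\,\max_\phi\tilde Z_{(m,\phi)},\qquad K(\bar U_i|Q_i)\le\max_\phi\hat K_{(m,\phi)}.\tag{15}$$

As in [5] and [6], the dependence between the two halves costs only a constant factor.

**Lemma 7.** *At a '$+$' step,*

$$\tilde Z_\tau\le\psi\tilde Z_{\tau'}\tilde Z_{\tau''},\qquad\hat K_\tau\le\psi(\hat K_{\tau'}+\hat K_{\tau''}).$$

*At a '$-$' step,*

$$\tilde Z_\tau\le\psi(\tilde Z_{\tau'}+\tilde Z_{\tau''}),\qquad\hat K_\tau\le\psi\hat K_{\tau'}\hat K_{\tau''}.$$

*Proof:* The proof is given in the Appendix. ∎

**Corollary 8.** *At every level $k\le n$, we have $\mathbb E\max_\tau\min(\tilde Z_\tau,\hat K_\tau)^2\le C2^{-ck}$.*

*Proof:* Fix $\tau=(m,\phi)$. Let $H_i=H_\phi(\bar U_i|Q_i)$ and $\hat H_i=H_\phi(\bar U_i|Q_i,S_0,S_m)$, and let

$$\tilde H_i=-\sum_{u,q}P_\phi(u;q)\log P(u|q).$$

Then $\hat H_i\le H_i\le\tilde H_i$. The chain rule for entropy gives $\sum_i(H_i-\hat H_i)\le2\log|\mathcal S|$. The chain rule for relative entropy, with $P_\phi\le dP$, gives $\sum_i(\tilde H_i-H_i)\le\log d$.

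By Cauchy–Schwarz,

$$\tilde Z_\tau^2\le\Big(\sum_{u,q}P(q)\Big)\Big(\sum_{u,q}P_\phi(u;q)\big(1-P(u|q)\big)\Big)\le2\tilde H_i.$$

By (10), $\hat K_\tau^2\le2(1-\hat H_i)$. Hence

$$\min(\tilde Z_\tau,\hat K_\tau)^2\le4f(H_i)+2(\tilde H_i-\hat H_i).$$

Average over the $2^k$ indices, apply Lemma 6, and sum over the $2d$ types. ∎

We now adapt the bootstrapping argument of [12], counting only unmixed steps.

*Proof of Theorem 4:* Let $r=r_d(M)$. By enlarging $C$, we may assume that $r$, and hence $M$, is large. Set

$$\gamma=\tfrac14\left(\tfrac12-\beta\right),\qquad k=\lfloor\gamma r\rfloor,\qquad\kappa=2\psi.$$

By Corollary 8 and Markov's inequality, there is a constant $c_0>0$ such that, with $\ell=c_0k$ and with probability at least $1-C2^{-cr}$, every type at level $k$ satisfies $\min(\tilde Z_\tau,\hat K_\tau)\le2^{-\ell}$. Fix $b_1,\ldots,b_k$ for which this holds. Colour a type good if $\tilde Z_\tau\le2^{-\ell}$, and bad otherwise. Propagate the colouring as in Section III.

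Let $t=\lfloor\min(\gamma r,\ \ell/(8\log\kappa))\rfloor$, so that $t\ge cr$. By Lemma 3(a) and Hoeffding's inequality, the following both hold with probability at least $1-C2^{-cr}$.

- At most $t$ steps after level $k$ are mixed.
- For every $t\le j\le n-k$, each sign occurs at least $(\frac12-\gamma)j$ times among the first $j$ steps after level $k$.

Assume that they hold. Since $t<r-k$, Lemma 3(b) shows that the types $(M,\phi)$ at level $n$ are all good or all bad.

Suppose that they are all good. Let $z_j$ be the largest $\tilde Z_\tau$ among good types at level $k+j$. Let $D_j$ be the number of unmixed '$+$' steps among the first $j$ steps after level $k$. By Lemma 7, $z_j\le\kappa z_{j-1}$ at every step. At an unmixed '$+$' step, both parents of a good type are good, so $z_j\le\kappa z_{j-1}^2$. Induction gives

$$-\log z_{n-k}\ge2^{D_{n-k}}\Big(\ell-\log\kappa\sum_{j=1}^{n-k}2^{-D_j}\Big).\tag{16}$$

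For $j\ge t$ we have $D_j\ge(\frac12-\gamma)j-t\ge j/4-t$. The sum in (16) is thus at most $4t+6$. By the choice of $t$, the expression in parentheses is at least one for large $r$. Since $k,t\le\gamma n$, we also have

$$D_{n-k}\ge(\tfrac12-3\gamma)n=(\beta+\gamma)n.$$

By (15) and (16), $Z(\bar U_i|Q_i)\le\sqrt d\,2^{-N^{\beta+\gamma}}<2^{-M^\beta}$.

If the types are all bad, the same argument with $\hat K$ and the '$-$' steps gives $K(\bar U_i|Q_i)<2^{-M^\beta}$.

Let $\mathcal I_Z$ and $\mathcal I_K$ be the index sets in (1) and (2). Since $N\le2M$, we have shown that

$$|\mathcal I_Z|+|\mathcal I_K|\ge M-CM2^{-cr}.$$

The entropies $H(U_i|U^{i-1},\mathbf Y)$ sum to $H(\mathbf X|\mathbf Y)$. Since $M2^{-M^\beta}$ is bounded, (5) and (10) give

$$|\mathcal I_Z|\le M(1-\mathcal H_{X|Y})+C,\qquad|\mathcal I_K|\le M\mathcal H_{X|Y}+C.$$

We may take $c\le1$, so that $M2^{-cr}\ge1/2$. The last two displays then prove the theorem. ∎

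## V. Lengths with Few Runs

A *periodic erasure process* has i.i.d. uniform bits $X_t$ and an independent uniform phase $\Phi\in\mathbb Z_d$. The observation $Y_t$ is an erasure if $\Phi+t$ lies in a fixed nonempty proper arc of $\mathbb Z_d$, and equals $X_t$ otherwise. This is an FIM process with $S_t=\Phi+t$.

**Theorem 9.** *Fix either transform, and a sequence of lengths $M\to\infty$ with $r(M)$ bounded. There exist $\epsilon>0$ and a periodic erasure process, whose period $d$ is a power of two, such that for infinitely many of these lengths at least $\epsilon M$ indices satisfy*

$$1/d\le H(U_i|U^{i-1},\mathbf Y)\le1-1/d.$$

*Proof:* We show that prescribing boundedly many signs keeps the phases in disagreement.

*Step 1: Reduction to (12).* Given the phase, the entries of a block are independent, and each is either known, or uniform and unobserved. The same then holds for each $\bar U_i$ given $Q_i$. A '$-$' step yields a known bit if both parents are known, and a '$+$' step yields one if at least one parent is known.

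In this proof, let $F_m$ be the set of phases at which the bit is unknown in the case of shortening, and known in the case of puncturing. At level 0, the set $F_0$ is empty and $F_1$ is an arc of our choice. After the reflection of Section III, if needed, the sets obey (12). One sign gives union and the other gives intersection.

For $M\ge d$, the observations determine $\Phi$. Hence $H(\bar U_i|Q_i)$ equals $|F_M|/d$ or $1-|F_M|/d$. The discarded entries of $\bar{\mathbf U}$ have entropy 0 or 1. It therefore suffices to prescribe boundedly many signs so that $F_M$ is neither empty nor $\mathbb Z_d$, whatever the other signs are.

Pass to a subsequence in which the number of runs is constant, and each run either has constant length or has length tending to infinity. The digit string is then

$$w_1\,\rho_1\,w_2\,\rho_2\cdots w_s\,\rho_s\,w_{s+1},$$

where the $w_j$ are fixed, possibly empty words, and the $\rho_j$ are the growing runs.

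*Step 2: Ready levels.* View subsets of $\mathbb Z_d$ as periodic subsets of $\mathbb Z$. An *$(\ell,D)$-burst* is a set $[p,p+\ell)+D\mathbb Z$, where $D$ is a power of two and $1\le\ell<D$. Call level $k$ *$(\ell,D)$-ready* if both its sets are $D$-periodic and, for some $(\ell,D)$-burst $I$, one of the following holds.

- $\delta_k=0$, $\ m_k\equiv0\pmod D$, and $F_{m_k}-1\subseteq F_{m_k+1}=I$.
- $\delta_k=1$, $\ m_k\equiv-1\pmod D$, and $F_{m_k}=F_{m_k+1}=I$.

Suppose that level $k$ is ready and $\delta_{k+1}\ne\delta_k$. From here on, (12) depends on lengths only modulo $D$. So we replace $m_k$ by $0$ or $-1$, respectively, and compute later values of $m$ and $h$ from this reduced value. They still satisfy (8).

After one or more consecutive unions, both reduced lengths $m$ are nonzero, they have the same sign, and

$$F_m=\bigcup_{0\le t<|m|}(I-t\operatorname{sgn}m).\tag{17}$$

Indeed, the first union gives $F_1=I$ and $F_2=I\cup(I-1)$ in the first case. It gives $F_{-1}=I$ and $F_{-2}=I\cup(I+1)$ in the second. Further unions preserve (17), by (12).

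*Step 3: Crossing $w_j\rho_j$.* Let $\ell\ge2$, and let $D'>\ell$ be a power of two. We claim that there is a power of two $D>D'$ with the following property. For large $M$, if the level preceding $w_j\rho_j$ is $(\ell,D)$-ready, then boundedly many prescribed signs make the level at the end of $\rho_j$ $(\ell-1,D')$-ready, with both its sets bursts.

The reduced value of $h$ is odd at the first step of $\rho_j$ and doubles at each further step of the run. Let $h$ now denote its value at step number $\log D'\ge2$ of the run. Then $2h$ is an odd multiple of $D'$, and it depends on neither $D$ nor $M$. Take any power of two $D>2|h|+\ell$, and prescribe the following.

1. Use unions up to that step, and intersection at that step. By (17), $F_h$ is a burst of length $\ell+|h|-1$. Since $D>2|h|+\ell$, the new major set $I'=F_h\cap(F_h-h)$ is an $(\ell-1,D)$-burst.
2. Use $\log D$ unions. The major set becomes $\bigcup_{0\le t<D}(I'-2ht)=I'+D'\mathbb Z$, an $(\ell-1,D')$-burst. For the rest of the run, the shift in the even rule is divisible by $D$. So the major set, and the major operand of the odd rule, no longer change.
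3. Use one union and then one intersection. Since $(A\cup B)\cap B=B$, the latter step is clean.

By Lemma 2, the remaining steps of the run are unmixed, and the run ends at a level of the required form. This proves the claim.

*Step 4: Conclusion.* Choose a power of two $D_{s+1}>2^{|w_{s+1}|}+s+1$. For $j=s,\ldots,1$, obtain $D_j$ from Step 3 with $D'=D_{j+1}$ and $\ell=s+2-j$. Set $d=D_1$, and let $F_1$ be an arc of length $s+1$. Level 0 is then $(s+1,d)$-ready.

By Step 3, at the end of $\rho_s$ both sets are $(1,D_{s+1})$-bursts. Use unions along $w_{s+1}$. Then $F_M$ is a nonempty union of at most $2^{|w_{s+1}|}<D_{s+1}$ such bursts, so it is neither empty nor $\mathbb Z_d$.

The number $B$ of prescribed signs does not depend on $M$. The theorem follows with $\epsilon=2^{-B}$. ∎

*Proof of Theorem 1:* Theorem 4 and (9) show that (a) implies (b). By (10), (b) implies (c). If (a) fails, then $r(M)$ is bounded along a subsequence, and Theorem 9 shows that (c) fails. ∎

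*Remark 2.* The process in Theorem 9 depends on the sequence of lengths. For a single prescribed period $d$, we have shown only that $r_d(M)\to\infty$ is sufficient. We have not tried to optimize the constants in Theorem 4.

## Appendix

*Proof of Lemma 5:* The first step is the argument of Alsan and Telatar [11], in the uniform form that we need. The second uses a small power of the distance to the extremes as a potential, as in [13].

*Step 1: Uniform weak polarization.* Take any vector of $2^L$ joint distributions, and combine adjacent entries $L$ times according to random signs. We show that the resulting distribution $A$ satisfies $\mathbb Ef(H(A))\to0$ as $L\to\infty$, uniformly in the initial vector.

Let $\mu_j$ and $\nu_j$ be the averages of $H$ and of $f(H)$ over the vector after $j$ steps. A pair with entropies $x,y$ yields the entropies $(x+y)/2\pm\Delta$. Mrs. Gerber's lemma [14], applied in each argument, gives

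$$\Delta\ge G(x,y)\triangleq H_2\big(H_2^{-1}(x)*H_2^{-1}(y)\big)-\frac{x+y}2\ge\frac{|x-y|}2.$$

Here $H_2$ is the binary entropy function on $[0,1/2]$, and $*$ is binary convolution. Thus $\mu_j$ is a martingale, and $|\mu_{j+1}-\mu_j|$ is the average of $\Delta$ over the pairs. By concavity of $f$, $\nu_j$ is a supermartingale.

The function $G$ is continuous and vanishes only at $(0,0)$ and $(1,1)$. By compactness, for each $\epsilon>0$ there is $C_\epsilon$ with $(f(x)+f(y))/2\le\epsilon+C_\epsilon G(x,y)$. Hence $\nu_j\le\epsilon+C_\epsilon|\mu_{j+1}-\mu_j|$.

Since $\sum_j\mathbb E(\mu_{j+1}-\mu_j)^2\le1$, some $j<L$ has $\mathbb E|\mu_{j+1}-\mu_j|\le L^{-1/2}$. For this $j$,

$$\mathbb E\nu_L\le\mathbb E\nu_j\le\epsilon+C_\epsilon L^{-1/2}.$$

*Step 2: A contracting potential.* At the current level, let $v=\max_\tau\min(Z(A_\tau),K(A_\tau))$. Colour a type good if $Z(A_\tau)\le v$, and bad otherwise, and propagate the colouring.

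Consider the largest $Z$ among good types and the largest $K$ among bad types, with an empty maximum taken as zero. By (11), every step at most doubles each of them. An unmixed '$+$' step replaces the first by at most its square, and an unmixed '$-$' step does the same to the second.

By Lemma 3(a) and the law of large numbers, there is $L=L(d)$ such that, with probability at least $7/8$, the next $L$ steps include an unmixed step of each sign. On this event, the new value of $v$ is at most $4^Lv^2$. It is always at most $2^Lv$.

Let $V=v^{1/L}$. If $V\le1/16$, its value $V'$ after $L$ steps satisfies

$$\mathbb EV'\le4V^2+\tfrac18\cdot2V\le V/2.$$

Now suppose that $V>1/16$. Each type $L'$ levels later is obtained, as in Step 1, from a vector of $2^{L'}$ distributions of the current level. By (10), $\min(Z,K)\le2\sqrt{f(H)}$. So Step 1 and Jensen's inequality provide $L'=L'(d)\ge L$ such that, after $L'$ steps,

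$$\mathbb EV'\le1/32\le V/2.$$

*Step 3: Iteration.* Proceed in rounds, of $L$ steps when $V\le1/16$ and of $L'$ steps otherwise. Append zeros to the digit string so that the rounds never run out. The value $V^{(l)}$ after $l$ rounds satisfies $\mathbb EV^{(l)}\le2^{-l}$.

After $j$ steps, at least $j/L'-1$ rounds are complete. Within a round, $V$ grows by a factor of at most $2^{L'/L}$. Hence, after $j$ steps,

$$\mathbb EV\le2^{L'/L}\sum_{l\ge j/L'-1}2^{-l}\le C2^{-cj}.$$

By (10), $f(H(A_\tau))\le v\le V$ for every $\tau$, which completes the proof. ∎

*Proof of Lemma 7:* Let $(U;Q)$ and $(V;R)$ be the current bit and its observation in the two halves. By (6), up to a relabelling of the observation, the new pair is $(V;U\oplus V,Q,R)$ for '$+$' and $(U\oplus V;Q,R)$ for '$-$'.

*Step 1: The bounds on $\tilde Z$.* Let $A,B$ be the laws of the two pairs under $P_\phi$, and let $\bar A,\bar B$ be their laws under $P$. By (3), a '$+$' step gives

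$$\tilde Z_\tau\le\psi\sum_{u,v,q,r}\sqrt{A(u;q)\bar A(u\oplus1;q)}\,\sqrt{B(v;r)\bar B(v\oplus1;r)}=\psi\tilde Z_{\tau'}\tilde Z_{\tau''}.$$

For a '$-$' step, the parity changes when exactly one of $u,v$ changes. By (3) and subadditivity of the square root,

$$\tilde Z_\tau\le\psi\Big(\tilde Z_{\tau'}\sum_{v,r}\sqrt{B(v;r)\bar B(v;r)}+\tilde Z_{\tau''}\sum_{u,q}\sqrt{A(u;q)\bar A(u;q)}\Big).$$

Both remaining sums are at most one, by Cauchy–Schwarz.

*Step 2: The bounds on $\hat K$.* Now let $A$ and $B$ be the laws under $P_\phi$ of $(U;Q,S_0,S_a)$ and $(V;R,S_a,S_m)$. Then $K(A)=\hat K_{\tau'}$ and $K(B)=\hat K_{\tau''}$. By the Markov property, the joint law of all these variables is

$$\frac{A(u;q,s,s')\,B(v;r,s',s'')}{d\,\pi(s')}.$$

Conditioning also on $S_a$ cannot decrease $\hat K_\tau$. In the resulting sum of absolute values, bound $1/(d\pi(s'))$ by $\psi$. What remains is part of the sum that defines $K(A\circledast B)$ or $K(A\boxtimes B)$, namely the terms in which the two copies of the middle state agree. Thus $\hat K_\tau\le\psi K(A\circledast B)$ for '$+$', and $\hat K_\tau\le\psi K(A\boxtimes B)$ for '$-$'. The claim follows from (11). ∎
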